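\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand\reals{\mathbb{R}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cH{\mathcal{H}}
\newcommand\cF{\mathcal{F}}
\newcommand\E{\mathbb{E}}
\newcommand\ind[1]{\mathbb{I}\{#1\}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\TV{\mathrm{TV}}
\newcommand\eps{\epsilon}

\title{Envy-Free Classification Without a Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

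\begin{abstract}
A randomized classifier is \emph{envy free} if nobody prefers another individual's lottery over outcomes to their own. Generalization guarantees for envy-freeness, and for individual fairness more broadly, have relied on restricting the classifier to a family of low complexity. We show that no such restriction is needed, provided that the utilities and losses of an individual can be evaluated or estimated when that individual is classified. With $k$ outcomes, a polynomial-time algorithm uses $O(\log k/(\alpha\beta^2))$ samples to learn a classifier under which at most an $\alpha$ fraction of pairs have envy above $\beta$, and whose loss exceeds that of the best of \emph{all} envy-free classifiers by at most $2^{-k}$. The space of individuals, the distribution, the utilities and the losses are arbitrary. The bound is optimal up to a constant factor once $k$ is polynomially large in $1/\beta$ and $\log(1/\alpha)$. The same algorithm and guarantee apply to metric fairness and to preference-informed fairness. For envy-freeness, we further show that polynomial time and sample size suffice even when $\beta=0$.
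\end{abstract}

\section{Introduction}\label{sec:intro}

Individual notions of fairness constrain how a classifier treats each pair of people. The metric fairness of Dwork et al.~\cite{DHPR12} asks that similar people receive similar distributions over outcomes. Envy-freeness, brought to classification by Balcan et al.~\cite{BDNP19}, asks that nobody prefer the distribution given to somebody else. For a fixed list of people, the loss-minimizing fair classifier is in both cases the solution of a linear program. But a system that displays advertisements or recommends jobs has no such list. It sees a sample, and must then serve new people one at a time. Can it do as well as the linear program for the entire population?

There are good reasons to expect that it cannot. The program has a separate block of variables for every individual, and a typical constraint involves two people neither of whom is in the sample. Indeed, Balcan et al.\ prove that extending an envy-free classifier from a sample can require a number of samples that is exponential in the dimension of the space of individuals. They therefore turn to mixtures of classifiers of low Natarajan dimension. Similarly, Rothblum and Yona~\cite{RY18} study metric fairness in families of low Rademacher complexity.

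Restricting the family has two costs. First, a simple family need not contain a fair classifier with low loss, because the optimal treatment of one person depends on a web of constraints involving everybody else. Second, the restriction can destroy the convexity of the problem; for linear one-vs-all classifiers, Balcan et al.\ resort to a heuristic.

Our starting point is that the exponential lower bound withholds the preferences of the new individual from the classifier. It thus combines two tasks: finding out what people want, and coordinating their outcomes so that they do not envy each other. The first is a regression or elicitation problem, and Balcan et al.\ argue that it is manageable in their applications. The second is the one that is specific to fairness. We show that it can always be solved efficiently, from a sample whose size does not depend on the space of individuals at all.

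\subsection{Our Results}

A classifier is $(\alpha,\beta)$-envy free if, for a random pair of individuals, the first envies the second by more than $\beta$ with probability at most $\alpha$. We ask: \emph{how many samples are needed to learn an $(\alpha,\beta)$-envy-free classifier whose loss is at most $\eps$ above that of every envy-free classifier, however complex?} Let $k$ be the number of outcomes and $\delta$ the failure probability.

In Section~\ref{sec:arb} we assume that the utilities and losses of a given individual can be evaluated. Our main result is a polynomial-time algorithm that uses
\[
O\left(\frac{\log(k/\delta)+\log\log(4/\eps)}{\alpha\beta^2}\right)
\]
samples. It requires no smoothness, dimension bound or hypothesis class. It works for every convex Lipschitz constraint on pairs, which includes metric fairness and preference-informed fairness~\cite{KKRY20}. For envy-freeness we prove a lower bound that matches the joint dependence on $k$, $\alpha$ and $\beta$.

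In Section~\ref{sec:exact} we remove the slack $\beta$. We show that \emph{any} classifier that is envy free on a sample of size $\tilde O(k^2/(\alpha\eps^3))$ can be efficiently converted into an $(\alpha,0)$-envy-free classifier for the population, at an additional loss of $\eps$. With polynomially many more samples, the guarantee holds for every single individual: each one weakly prefers their own lottery to those of a $1-\alpha$ fraction of the population. We also show that $\beta=0$ requires a number of samples at least linear in $k$, and that $\alpha=0$ requires an exponential number.

In Section~\ref{sec:unknown} we allow utilities and losses to be unknown. Accurate estimates can be used in their place, so in the original model of Balcan et al.\ the unrestricted optimum is learnable whenever the utilities are. Some assumption on the utilities is necessary for every algorithm. When losses are observed only through labeled examples, fair learning reduces to agnostic learning with no fairness constraint, and the number of labels does not depend on $\alpha$ or $\beta$.

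\subsection{Related Work}

The closest papers are those of Balcan et al.~\cite{BDNP19} and Rothblum and Yona~\cite{RY18}, whose definition of approximate fairness we use. Their polynomial sample bounds grow with the complexity of a family of classifiers, and their benchmark is the best fair member of that family. Rothblum and Yona give efficient algorithms for linear and logistic predictors. We borrow from them the use of a hinge surrogate, and the comparison with classifiers that meet a stricter fairness requirement. Later guarantees for group versions of envy-freeness~\cite{HMS20}, and for pairwise constraints supplied by human judges~\cite{BJW20,JKNR21}, also depend on a family. Kim et al.~\cite{KKRY20} ask for a generalization guarantee for preference-informed fairness. Theorem~\ref{thm:main} provides one for expected-utility preferences and total variation distance.

For group fairness it is known that the unrestricted optimum can be learned by post-processing a predictor~\cite{CDHO19}. There, the constraints are few, and only their Lagrange multipliers must be estimated. For individual fairness, Kim, Reingold and Rothblum~\cite{KRR18} optimize over unrestricted predictions for a fixed set of people, and note that the guarantee does not extend beyond that set. Petersen et al.~\cite{PMSY21} post-process by graph smoothing and suggest a rule for new points; their analysis is asymptotic and concerns a local notion of fairness in Euclidean space.

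Our main algorithm is stochastic mirror descent~\cite{NJLS09} in a space of functions, with a margin analysis in the style of Winnow~\cite{Lit88}. Stochastic updates of functions under pairwise constraints have been used in optimal transport~\cite{GCPB16,MP20}, where dimension-free rates are known for regularized problems (see, e.g.,~\cite{GNS26}). Section~\ref{sec:exact} draws on constraint sampling~\cite{CC05}, and on the idea from property testing that a solution to a dense problem can be rebuilt from its values on a sample~\cite{GGR98}. Our lower bound for $\alpha=0$ is an analogue of the lower bound of Dughmi, Han and Nisan~\cite{DHN14} for revenue maximization.

\section{The Model}\label{sec:model}

Let $\cX$ be a measurable space of individuals, let $\cY$ be a set of $k\ge2$ outcomes, and let $\Delta\subset\reals^k$ be the set of distributions over $\cY$, which we call \emph{lotteries}. Individual $x$ has a utility vector $u_x\in[0,1]^k$ and a loss vector $\ell_x\in[0,1]^k$. Assigning $p\in\Delta$ to $x$ gives the individual utility $u_x\cdot p$ and costs the designer $\ell_x\cdot p$. A \emph{classifier} is a map $h:\cX\to\Delta$. Its loss with respect to a distribution $P$ on $\cX$ is $L(h)=\E_{x\sim P}[\ell_x\cdot h(x)]$. All maps are assumed measurable.

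\subsection{Envy-Freeness and Its Relatives}

\begin{defn}\label{def:notion}
A \emph{convex fairness notion} assigns to every ordered pair of individuals a violation function $c_{x,x'}:\Delta\times\Delta\to[-1,1]$. It comes with a deterministic oracle that, given $(x,x',p,p')$, returns $c_{x,x'}(p,p')$ and vectors $a,b\in[-1,1]^k$ such that
\begin{equation}\label{eq:subgrad}
c_{x,x'}(q,q')\ \ge\ c_{x,x'}(p,p')+a\cdot(q-p)+b\cdot(q'-p')\qquad\text{for all }q,q'\in\Delta .
\end{equation}
Write $c^h(x,x')=c_{x,x'}(h(x),h(x'))$. A classifier $h$ is \emph{fair} on $S\subseteq\cX$ if $c^h(x,x')\le0$ for all $x,x'\in S$. It is \emph{$(\alpha,\beta)$-fair} if $\Pr_{x,x'\sim P}(c^h(x,x')>\beta)\le\alpha$.
\end{defn}

Condition~\eqref{eq:subgrad} implies that $c_{x,x'}$ is convex. In the following instances, $d:\cX^2\to[0,1]$ is a similarity metric and $\TV(p,p')=\frac12\norm{p-p'}_1$.
\begin{itemize}
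\item \emph{Envy-freeness}~\cite{BDNP19} has $c_{x,x'}(p,p')=u_x\cdot(p'-p)$, with $a=-u_x$ and $b=u_x$. For this notion we write \emph{EF} in place of \emph{fair}.
\item \emph{Metric fairness}~\cite{DHPR12} has $c_{x,x'}(p,p')=\TV(p,p')-d(x,x')$, with $a=-b=\frac12\operatorname{sign}(p-p')$.
\item \emph{Preference-informed fairness}~\cite{KKRY20} has $c_{x,x'}(p,p')=\min\{u_x\cdot q:\TV(q,p')\le d(x,x')\}-u_x\cdot p$, where $q$ ranges over $\Delta$.\footnote{Write $u=u_x$ and $d=d(x,x')$, and let $u\wedge\tau$ be $u$ with its coordinates capped at $\tau$. For $\tau\ge\min u$ and feasible $q$ we have $u\cdot q\ge(u\wedge\tau)\cdot q\ge(u\wedge\tau)\cdot p'-d(\tau-\min u)$. Equality holds when $q$ moves mass $d$ of $p'$ from the best outcomes to the worst one and $\tau$ is the utility of the last outcome from which mass is taken ($\tau=\max u$ if $d=0$). For this $\tau$, the vectors $a=-u$ and $b=u\wedge\tau$ satisfy~\eqref{eq:subgrad}.}
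\end{itemize}

\subsection{Optimization and Learning}

Let $\OPT$ be the infimum of $L(h)$ over all classifiers that are fair on $\cX$. We assume that one exists; in the three instances above, constant classifiers are fair. Let $\OPT(\alpha,\beta)\le\OPT$ be the infimum over all $(\alpha,\beta)$-fair classifiers.

The learner receives an i.i.d.\ sample from an unknown $P$. It \emph{$(\alpha,\beta,\eps)$-learns} if, for every $P$, with probability at least $2/3$ it outputs an $(\alpha,\beta)$-fair classifier $h$ with $L(h)\le\OPT+\eps$. As in~\cite{DHPR12,BDNP19}, the loss function is known. Until Section~\ref{sec:unknown}, the fairness oracle is also available, both to the learner and to the classifier it outputs. For envy-freeness, this means that $u_x$ can be evaluated when $x$ is classified.

Knowing the utilities makes envy-freeness alone easy to achieve: solve the linear program on the sample, and let each new individual pick a favorite among the resulting lotteries. The difficulty is to keep the loss low.

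\begin{example}
Let $\cY=[2s]\cup\{o\}$. Half of the population is uniform over sets $A\subset[2s]$ of size $s$. Individual $A$ is indifferent among all outcomes, and has loss $0$ on $A$ and $1$ elsewhere. The other half is uniform over $y\in[2s]$. Individual $y$ has utility $1$ for $y$, $1/s$ for $o$ and $0$ otherwise, and has loss $0$ on $o$ and $1$ elsewhere.

Giving $o$ to every $y$, and the uniform lottery on $A$ to every $A$, is EF and has loss $0$. Once the sample contains every $y$, this is the only optimal solution on the sample. But unless the sample has size $2^{\Omega(s)}$, a new $A$ is very likely to share at most $2s/3$ elements with each sampled set. Any rule that reuses or mixes lotteries from the sample, including the nearest neighbor rule, then has loss at least $1/3$ on $A$.
\end{example}

A good classifier must therefore invent lotteries for new individuals. The lotteries that it invents for two of them must be compatible, although each is computed without knowledge of the other.

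\section{Arbitrary Classifiers}\label{sec:arb}

\subsection{Algorithm}\label{sec:alg}

Our classifier lets each individual meet the sampled individuals $z_1,\dots,z_T$ in order. The individual's lottery drifts toward outcomes of low loss, and is corrected whenever a meeting reveals a violation in either direction. At meeting $t$, the sampled individual $z_t$ holds the lottery obtained by going through the same process with $z_1,\dots,z_{t-1}$. The parameters are
\[
\rho=\frac{\alpha\beta}{66},\quad \eta=\frac{\beta}{152},\quad J=\Bigl\lceil\log_2\frac4\eps\Bigr\rceil,\quad \delta'=\frac{\delta}{3(J+1)},\quad T=\Bigl\lceil\frac{\ln(k/\delta')}{\eta\rho}\Bigr\rceil .
\]

\noindent\textbf{Learning with a fixed drift.}
Draw $z_1,\dots,z_T$ from $P$. For $\theta\ge0$, define classifiers $h_t$ and corrections $g_t:\cX\to\reals^k$, for $t=1,\dots,T$, by
\begin{align}
h_t(x)&\ \propto\ \exp\Bigl(-\eta\Bigl(t\theta\,\ell_x+\sum_{i<t}g_i(x)\Bigr)\Bigr),\label{eq:h}\\
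g_t(x)&\ =\ s_t(x,z_t)\,a_t(x,z_t)+s_t(z_t,x)\,b_t(z_t,x).\label{eq:g}
\end{align}
Here the exponential is taken coordinatewise, $s_t(x,x')=\ind{c^{h_t}(x,x')>\beta/2}$, and $a_t(x,x')$ and $b_t(x,x')$ are the vectors that the oracle returns on $(x,x',h_t(x),h_t(x'))$. Let $f_\theta=\frac1T\sum_th_t$. This classifier is represented by the $T$ pairs $(z_t,h_t(z_t))$, from which $f_\theta(x)$ can be computed for any $x$ in one pass.

\medskip
\noindent\textbf{Choosing the drift.}
For $\tau\ge0$ let $\Psi_\tau(h)=\E_{x,x'\sim P}[\max\{c^h(x,x')-\tau,0\}]$, a convex function of $h$. Compute $f_{\theta_j}$ for $\theta_j=2^j\rho$ and $j=0,\dots,J$, using the same $z_1,\dots,z_T$ each time. Draw $\lceil2\ln(1/\delta')/\rho\rceil$ fresh pairs, and let $\hat\Psi_j$ be the empirical value of $\Psi_{\beta/2}(f_{\theta_j})$ on these pairs. If $\hat\Psi_j\le8\rho$ for every $j$, output $f_{\theta_J}$. Otherwise, take the least $j$ with $\hat\Psi_j>8\rho$ (declaring failure if $j=0$) and output
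\[
h=(1-\lambda)f_{\theta_{j-1}}+\lambda f_{\theta_j},\qquad\text{where }\lambda=8\rho/\hat\Psi_j .
\]

\subsection{Sample Complexity}

\begin{restatable}{thm}{mainthm}\label{thm:main}
Fix any space $\cX$, loss function and convex fairness notion, and let $\alpha,\beta,\eps,\delta\in(0,1)$. The algorithm of Section~\ref{sec:alg} uses
\[
n=O\left(\frac{\log(k/\delta)+\log\log(4/\eps)}{\alpha\beta^2}\right)
\]
samples. For every $P$, with probability at least $1-\delta$, its output $h$ is $(\alpha,\beta)$-fair and satisfies
\[
L(h)\ \le\ \OPT(\alpha\beta/66,\ \beta/4)+\eps\ \le\ \OPT+\eps .
\]
Training takes $O(n^2\log(4/\eps))$ steps and evaluating $h(x)$ takes $O(n)$ steps, where a step consists of one oracle call and $O(k)$ arithmetic operations and exponentiations.
\end{restatable}

The proof appears in Appendix~\ref{app:arb}, and rests on three observations. First, each individual runs exponential weights over only $k$ outcomes, so the regret bound, averaged over the population, involves $\log k$ and nothing about $\cX$. Second, $z_t$ is independent of $h_t$, so one meeting gives an unbiased subgradient of $\Psi_{\beta/2}$ for the entire population at once. Its second moment is controlled by the fraction of violated pairs, which leads to a factor of $1/\alpha$ rather than $1/\alpha^2$. Third, a run that ends with noticeable violations must have loss \emph{below} the benchmark. Mixing it with the preceding run cancels the excess loss of that run. This is why the algorithm never estimates a loss, and why $\eps$ can be exponentially small.

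No algorithm does better, even with unlimited computation and complete knowledge of the utility and loss functions.

\begin{restatable}{thm}{lowerthm}\label{thm:lower}
There are constants $c_0>0$ and $C_0>1$ such that the following holds for all $0<\alpha\le1/128$, $0<\beta\le1/32$ and $k\ge C_0/\beta^2$. There is a finite space $\cX$, with fixed utilities and losses, on which every algorithm that $(\alpha,\beta,\alpha\beta)$-learns for envy-freeness needs at least $c_0\ln(k\beta^2)/(\alpha\beta^2)$ samples.
\end{restatable}

In particular, for $k\ge C_0/\beta^3$ and $2^{-k}\le\eps\le\alpha\beta$, the sample complexity of envy-free classification is
\[
\Theta\left(\frac{\log k}{\alpha\beta^2}\right).
\]
The proof, also in Appendix~\ref{app:arb}, hides a set of about $1/\beta^2$ outcomes. A successful learner must find a constant fraction of them. Only an $O(\alpha)$ fraction of the samples say anything about the hidden set, and each of these carries a constant amount of information.

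\section{Exact Comparisons}\label{sec:exact}

Whether one person envies another does not depend on the scale of their utilities. The slack $\beta$ gives up this property, and offers no protection to someone whose utilities all lie within $\beta$ of each other. We now show that envy-freeness can be learned with $\beta=0$.

We use a two-stage approach. Let $S=(x_1,\dots,x_n)$ be a sample, and let $\hat h$ be any classifier that is EF on $S$, chosen as a function of $S$. Form a \emph{menu} $W=(q_1,\dots,q_m)$ by drawing $m$ indices from $[n]$ independently and uniformly and recording the lotteries that $\hat h$ assigns to them. Draw a second, independent sample $Z=(z_1,\dots,z_r)$. Define
\begin{align*}
v_W(x)&=\max_{i\in[m]}u_x\cdot q_i,\\
K_W&=\{p\in\Delta:\ u_{z_j}\cdot p\le v_W(z_j)\text{ for all }j\in[r]\},\\
h_W(x)&=\operatorname{arg\,min}\{\ell_x\cdot p:\ p\in K_W,\ u_x\cdot p\ge v_W(x)\},
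\end{align*}
with ties broken lexicographically. In words, everybody is promised the utility of their favorite item on the menu. They receive the cheapest lottery that keeps this promise and that no member of $Z$ values above their own promise. This linear program is always feasible, because the favorite item itself satisfies its constraints.

\begin{restatable}{thm}{exactthm}\label{thm:exact}
Let $\alpha,\eps,\delta\in(0,1/2)$, let $C$ be a sufficiently large constant, and set
\[
r=\Bigl\lceil\frac C\alpha\Bigl(k\ln\frac1\alpha+\ln\frac1\delta\Bigr)\Bigr\rceil,\qquad
m=\Bigl\lceil\frac{2r}\eps\ln\frac{3r}\delta\Bigr\rceil,\qquad
n=\Bigl\lceil\frac{Cmk\ln m}{\eps^2}\Bigr\rceil=\tilde O\Bigl(\frac{k^2}{\alpha\eps^3}\Bigr).
\]
For all $\cX$, $u$, $\ell$ and $P$, with probability at least $1-\delta$, the classifier $h_W$ is $(\alpha,0)$-EF and
\[
L(h_W)\le\frac1n\sum_{t=1}^n\ell_{x_t}\cdot\hat h(x_t)+\eps .
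\]
If $\hat h$ minimizes the empirical loss among classifiers that are EF on $S$, then with probability at least $1-2\delta$ we also have $L(h_W)\le\OPT+2\eps$.
\end{restatable}

Here $\tilde O$ hides factors polylogarithmic in $k/(\alpha\eps\delta)$. Training and prediction each amount to one linear program of polynomial size. The proof (Appendix~\ref{app:exact}) shows that $h_W$ has no more loss than $\hat h$ on almost every sampled individual. Although $\hat h$ may be arbitrarily complex, the losses of the classifiers $h_W$ form a family of small pseudo-dimension.

A bound on the fraction of envious pairs still allows a few people to envy everybody. For envy-freeness this can be repaired, after either Theorem~\ref{thm:main} or Theorem~\ref{thm:exact}.

\begin{restatable}{prop}{everyprop}\label{prop:every}
Let $\beta\ge0$, and let $h$ be $(\alpha^2/16,\beta)$-EF. From $O((k+\log(1/\delta))/\alpha^2)$ fresh samples one can efficiently construct $h'$ such that, with probability at least $1-\delta$, we have $L(h')\le L(h)+\alpha/4$ and
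\[
\Pr_{x'\sim P}\bigl(u_x\cdot h'(x')>u_x\cdot h'(x)+\beta\bigr)\le\alpha\qquad\text{for every }x\in\cX .
\]
\end{restatable}

The next result shows that the logarithmic dependence on $k$ in Theorem~\ref{thm:main} needs both $\alpha$ and $\beta$ to be positive, and that a polynomial dependence needs $\alpha$ to be positive.

\begin{restatable}{prop}{limitprop}\label{prop:limits}
For envy-freeness, in the worst case over finite spaces with known utilities and losses:
\begin{enumerate}[(a)]
\item $(1/100,\,0,\,1/100)$-learning requires $\Omega(k)$ samples;
\item $(0,\,1/12,\,1/100)$-learning requires $2^{\Omega(k)}$ samples.
\end{enumerate}
\end{restatable}

\section{Unknown Utilities and Losses}\label{sec:unknown}

In the model of Balcan et al., utilities are revealed only for the sampled individuals. Our algorithm can then be run on estimates. Proofs for this section are in Appendix~\ref{app:unknown}.

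\begin{restatable}{cor}{plugcor}\label{cor:plug}
Suppose that $\hat u,\hat\ell:\cX\to[0,1]^k$ satisfy $\Pr_{x\sim P}(\norm{\hat u_x-u_x}_\infty>\beta/8)\le\gamma$ and $\E_{x\sim P}\norm{\hat\ell_x-\ell_x}_\infty\le\gamma$. Run the algorithm of Theorem~\ref{thm:main} with $\hat u$ and $\hat\ell$ on a fresh sample. With probability at least $1-\delta$, its output is $(\alpha+\gamma,5\beta/4)$-EF for the true utilities and has true loss at most $\OPT+\eps+3\gamma$.
\end{restatable}

For example, suppose that $u_x(y)=w\cdot\psi(x,y)$ for a known feature map $\psi$ and an unknown $w\in\reals^D$. The minimum-norm vector consistent with the sample is determined by at most $D$ sampled individuals. By the standard bound for sample compression schemes~\cite{FW95}, after $O((D\log(1/\gamma)+\log(1/\delta))/\gamma)$ samples it predicts $u_x$ exactly outside a set of mass $\gamma$, with probability at least $1-\delta$. Clipping its predictions to $[0,1]$ gives a suitable $\hat u$. So for linear utilities and any known loss, the unrestricted optimum is learnable in polynomial time in the original model.

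The cost of learning the utilities cannot be avoided in general. The following variant of the lower bound in~\cite{BDNP19} applies to all learners, whether or not they work in two stages.

\begin{restatable}{prop}{vcprop}\label{prop:vc}
For every $D$ there is an instance with $D+1$ individuals, three outcomes, and known $P$ and $\ell$, in which $(1/100,1/10,1/100)$-learning for envy-freeness requires more than $D/10$ samples if utilities are arbitrary and revealed only on the sample.
\end{restatable}

Losses, by contrast, need not be estimated accurately. Suppose that the fairness oracle is available, but that the loss is seen only through labeled examples $(x,\lambda)$, where $\lambda\in[0,1]^k$ and $\E[\lambda\mid x]=\ell_x$. For metric fairness and $k=2$, this includes the setting of Rothblum and Yona. An \emph{agnostic learner} for a family $\cH$ of classifiers takes examples with cost vectors in $[-1,1]^k$. With any desired confidence, it returns a classifier, possibly outside $\cH$, whose expected cost is at most $\eps$ above the infimum over $\cH$. Combining Theorem~\ref{thm:main} with the boosting argument from multicalibration and omniprediction~\cite{HKRR18,GHKR23,HLRY23} gives the following.

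\begin{restatable}{cor}{agncor}\label{cor:agn}
For every convex fairness notion, one can find with probability at least $1-\delta$ an $(\alpha,\beta)$-fair classifier $h$ such that $L(h)\le L(h^*)+8\eps$ for every $(\alpha\beta/66,\beta/4)$-fair $h^*$ in the convex hull of $\cH$. This takes $O(k/\eps^2)$ calls to an agnostic learner for $\cH$, $\operatorname{poly}(k,1/\eps,\log(1/\delta))$ further labeled examples, and polynomially many unlabeled examples and steps.
\end{restatable}

\section{Conclusion}

We have shown that approximate individual fairness can be learned without restricting the classifier. Once individuals' utilities and losses can be evaluated, $\Theta(\log k/(\alpha\beta^2))$ samples are necessary and sufficient to match the best envy-free classifier in the parameter range of Section~\ref{sec:arb}, and the same number suffices for every convex fairness notion. The complexity of the space of individuals enters only through the task of predicting utilities and losses.

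Two questions remain open. For $\beta=0$ and constant $\alpha$ and $\eps$, our bounds leave a gap between $k$ and $\tilde O(k^2)$. Moreover, our benchmark meets a stricter fairness requirement than our output does. We do not know whether one can efficiently compete with all $(\alpha,\beta)$-fair classifiers while relaxing $\alpha$ and $\beta$ only by small additive terms.

\clearpage
\appendix

\begin{center}
{\Large\textbf{Appendix: Envy-Free Classification Without a Hypothesis Class}}
\end{center}

\section{Pseudo-Dimension Primer}\label{app:primer}

We collect three standard facts, which are needed only for Section~\ref{sec:exact}. The \emph{pseudo-dimension} of a family $\cF$ of functions $\cX\to[0,1]$ is the largest $N$ for which there are $x_1,\dots,x_N\in\cX$ and $\tau_1,\dots,\tau_N\in\reals$ such that the vector $(\ind{f(x_t)\le\tau_t})_{t\in[N]}$ takes all $2^N$ values as $f$ ranges over $\cF$. For indicator functions it is the VC dimension. Halfspaces in $\reals^k$, and homogeneous halfspaces in $\reals^{k+1}$, have VC dimension $k+1$.

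\begin{lem}[\cite{BEHW89}]\label{lem:net}
For a family of sets of VC dimension $D$, with probability at least $1-\delta$, an i.i.d.\ sample of size $O((D\log(1/\alpha)+\log(1/\delta))/\alpha)$ intersects every member of the family that has mass greater than $\alpha$.
\end{lem}

\begin{lem}[\cite{LLS01}]\label{lem:uc}
If $\cF$ has pseudo-dimension $D$, then with probability at least $1-\delta$, on an i.i.d.\ sample of size $O((D+\log(1/\delta))/\eps^2)$ the empirical mean of every $f\in\cF$ is within $\eps$ of its expectation.
\end{lem}

\begin{lem}\label{lem:signs}
Any $H$ affine functions on $\reals^D$ realize at most $\sum_{i\le D}2^i\binom Hi\le(2H+1)^D$ sign vectors in $\{-,0,+\}^H$.
\end{lem}

The last bound follows by induction: a new hyperplane splits each face that it crosses into three, and the crossed faces correspond to faces of an arrangement in one dimension less.

\section{Appendix for Section~\ref{sec:arb}}\label{app:arb}

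We first analyze a run with a fixed drift. Note that the error term below does not depend on $\theta$.

\begin{lem}\label{lem:run}
Fix $\theta\ge0$ and any classifier $h^*$. With probability at least $1-\delta'$ over $z_1,\dots,z_T$,
\[
\theta\bigl(L(f_\theta)-L(h^*)\bigr)+\Psi_{\beta/2}(f_\theta)\ \le\ \Psi_{\beta/4}(h^*)+\frac{\ln(k/\delta')}{\eta T}.
\]
\end{lem}

\begin{proof}
Let $N_t(x)=s_t(x,z_t)+s_t(z_t,x)$, so that $\norm{g_t(x)}_\infty\le N_t(x)\le2$.

\emph{Step 1: the regret of one individual.}
Fix the sample and any $x\in\cX$. Let $\Phi(w)=\ln\sum_ye^{-\eta w_y}$ for $w\in\reals^k$. Put
\[
w_t=t\theta\ell_x+\sum_{i<t}g_i(x),\qquad w_t'=w_t+g_t(x),\qquad w_0'=0 .
\]
Then $w_t=w_{t-1}'+\theta\ell_x$, and $\nabla\Phi(w_t)=-\eta h_t(x)$ by~\eqref{eq:h}. Since $\Phi$ is convex,
\[
\Phi(w_t)-\Phi(w'_{t-1})\le\nabla\Phi(w_t)\cdot(w_t-w'_{t-1})=-\eta\theta\,\ell_x\cdot h_t(x).
\]
By Hoeffding's lemma, and because $\norm{g_t(x)}_\infty^2/2\le N_t(x)$,
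\[
\Phi(w_t')-\Phi(w_t)=\ln\E_{y\sim h_t(x)}\bigl[e^{-\eta g_t(x)_y}\bigr]\le-\eta\,g_t(x)\cdot h_t(x)+\eta^2N_t(x).
\]
Sum both inequalities over $t$, and use $\Phi(0)=\ln k$ and $\Phi(w_T')\ge-\eta\,w_T'\cdot h^*(x)$. This gives
\[
\sum_{t=1}^T\bigl(\theta\ell_x+g_t(x)\bigr)\cdot\bigl(h_t(x)-h^*(x)\bigr)\le\frac{\ln k}\eta+\eta\sum_{t=1}^TN_t(x).
\]
Now average over $x\sim P$, keeping the sample fixed. With
\[
Y_t=\E_{x\sim P}\bigl[g_t(x)\cdot(h_t(x)-h^*(x))-\eta N_t(x)\bigr],
\]
we obtain, for every sample,
\begin{equation}\label{eq:regret}
\theta\sum_{t=1}^T\bigl(L(h_t)-L(h^*)\bigr)+\sum_{t=1}^TY_t\le\frac{\ln k}\eta .
\end{equation}

\emph{Step 2: the expected progress of one meeting.}
Let $\E_t$ denote expectation over $z_t$ given $z_1,\dots,z_{t-1}$. The functions $h_t,s_t,a_t,b_t$ are determined by $z_1,\dots,z_{t-1}$. Let $V_t=\E_{x,x'\sim P}[s_t(x,x')]$. In the first term of~\eqref{eq:g}, rename $(x,z_t)$ as $(x,x')$, and in the second, rename $(z_t,x)$ as $(x,x')$. Both pairs have law $P\times P$. Hence, suppressing the arguments $(x,x')$,
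\begin{align*}
\E_t[Y_t]&=\E_{x,x'}\Bigl[s_t\Bigl(a_t\cdot\bigl(h_t(x)-h^*(x)\bigr)+b_t\cdot\bigl(h_t(x')-h^*(x')\bigr)\Bigr)\Bigr]-2\eta V_t\\
&\ge\E_{x,x'}\bigl[s_t\,(c^{h_t}-c^{h^*})\bigr]-2\eta V_t,
\end{align*}
by~\eqref{eq:subgrad}. Write $c^{h_t}-c^{h^*}=(c^{h_t}-\beta/2)+\beta/4-(c^{h^*}-\beta/4)$. We have $s_t\,(c^{h_t}-\beta/2)=\max\{c^{h_t}-\beta/2,0\}$ and $s_t\,(c^{h^*}-\beta/4)\le\max\{c^{h^*}-\beta/4,0\}$. As $\beta/4=38\eta$, it follows that
\begin{equation}\label{eq:progress}
\E_t[Y_t]\ge\Psi_{\beta/2}(h_t)-\Psi_{\beta/4}(h^*)+36\eta V_t .
\end{equation}

\emph{Step 3: concentration.}
Let $\bar N_t=\E_{x\sim P}[N_t(x)]\le2$. Since $\norm{h_t(x)-h^*(x)}_1\le2$, we have $|Y_t|\le3\bar N_t\le6$. Therefore $\E_t[Y_t^2]\le18\,\E_t[\bar N_t]=36V_t$. Using $|\eta Y_t|\le1$, the inequality $e^v\le1+v+v^2$ for $|v|\le1$, and~\eqref{eq:progress},
\[
\E_t\bigl[e^{-\eta Y_t}\bigr]\le\exp\bigl(-\eta\E_t[Y_t]+36\eta^2V_t\bigr)\le\exp\bigl(-\eta\bigl(\Psi_{\beta/2}(h_t)-\Psi_{\beta/4}(h^*)\bigr)\bigr).
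\]
Thus $\exp\bigl(\eta\sum_t(\Psi_{\beta/2}(h_t)-\Psi_{\beta/4}(h^*)-Y_t)\bigr)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta'$,
\[
\sum_{t=1}^T\bigl(\Psi_{\beta/2}(h_t)-\Psi_{\beta/4}(h^*)\bigr)\le\sum_{t=1}^TY_t+\frac{\ln(1/\delta')}\eta .
\]
Combine this with~\eqref{eq:regret} and divide by $T$. The lemma follows because $L$ is linear and $\Psi_{\beta/2}$ is convex.
\end{proof}

\mainthm*

\begin{proof}
The sample size is immediate from the parameters. Given the stored lotteries $h_i(z_i)$ for $i<t$, computing $h_1(x),\dots,h_t(x)$ takes $O(t)$ steps. Doing so for every sampled individual and each of the $J+1$ drifts gives the running times.

Fix a $(\rho,\beta/4)$-fair classifier $h^*$ with $L(h^*)\le\OPT(\rho,\beta/4)+\eps/2$. Violations are at most $1$, so $\Psi_{\beta/4}(h^*)\le\rho$. Write $e_j=L(f_{\theta_j})-L(h^*)$ and $\psi_j=\Psi_{\beta/2}(f_{\theta_j})$. We claim that with probability at least $1-\delta$, for all $j=0,\dots,J$,
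\begin{equation}\label{eq:three}
\theta_je_j+\psi_j\le2\rho,\qquad\hat\Psi_j\le2\psi_j+\rho,\qquad\psi_j\le2\hat\Psi_j+\rho .
\end{equation}
For a given $j$, the first inequality fails with probability at most $\delta'$, by Lemma~\ref{lem:run} and the choice of $T$. For the other two, condition on $z_1,\dots,z_T$. Then $\hat\Psi_j$ is the average of $M\ge2\ln(1/\delta')/\rho$ independent variables $\xi\in[0,1]$ with mean $\psi_j$. By convexity, $\E[e^\xi]\le1+(e-1)\psi_j\le e^{2\psi_j}$ and $\E[e^{-\xi}]\le1-(1-1/e)\psi_j\le e^{-\psi_j/2}$. Markov's inequality bounds the two failure probabilities by $e^{-M\rho}$ and $e^{-M\rho/2}$, which are at most $\delta'$. A union bound proves the claim.

Assume~\eqref{eq:three}. It suffices to show that the output satisfies
\[
\Psi_{\beta/2}(h)\le33\rho=\alpha\beta/2\qquad\text{and}\qquad L(h)\le L(h^*)+\eps/2,
\]
because the first inequality implies $\Pr(c^h>\beta)\le\alpha$ by Markov's inequality.

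Since $\theta_0=\rho$ and $e_0\ge-1$, we have $\psi_0\le3\rho$ and $\hat\Psi_0\le7\rho$. So the algorithm does not declare failure. If it outputs $f_{\theta_J}$, then $\psi_J\le17\rho$ and $e_J\le2\rho/\theta_J=2^{1-J}\le\eps/2$, as required.

Otherwise it outputs the mixture for some $j\ge1$ with $\hat\Psi_{j-1}\le8\rho$ and $\lambda\hat\Psi_j=8\rho$. By convexity,
\[
\Psi_{\beta/2}(h)\le(1-\lambda)\,17\rho+\lambda(2\hat\Psi_j+\rho)\le33\rho .
\]
For the loss, we have $\theta_je_{j-1}=2\theta_{j-1}e_{j-1}\le4\rho$ and $\theta_je_j\le2\rho-\psi_j\le\frac52\rho-\frac12\hat\Psi_j$. Hence
\[
\theta_j\bigl(L(h)-L(h^*)\bigr)\le(1-\lambda)\,4\rho+\tfrac52\lambda\rho-4\rho\le0 .\qedhere
\]
\end{proof}

\lowerthm*

\begin{proof}
Let $D=\lfloor1/(32\beta^2)\rfloor$, $\mu=\sqrt{32/D}$, $N=\lfloor(k-1)/D\rfloor$ and $\pi=64\alpha$. Then $D\ge\max\{32,1/(64\beta^2)\}$, $32\beta\le\mu\le1$, $N\ge k\beta^2\ge C_0$ and $\pi\le1/2$.

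\emph{The instance.}
There is a special outcome $o$ and there are $k-1$ ordinary outcomes, among which we fix $D$ disjoint blocks of size $N$. One individual, the \emph{anchor} $x_0$, has utility $0$ for every outcome, and has loss $1$ on $o$ and $0$ elsewhere. For each assignment $\sigma$ of signs $\pm1$ to the ordinary outcomes there is a \emph{tester}. Setting $\sigma_o=-\mu/2$, the tester has utility $(1+\sigma_y)/2$ for outcome $y$, and has loss $0$ on $o$ and $1$ elsewhere.

Let $U$ be the uniform distribution on testers. For a set $A$ containing one outcome from each block, let $B_A$ be the distribution obtained by drawing from $U$ and then resetting each coordinate in $A$ to $-1$ independently with probability $\mu$. These coordinates have mean $-\mu$. Let $p_A$ be the uniform lottery on $A$, and let $F_A=\{\sigma:\sigma\cdot p_A\le-\mu/2\}$. By Chebyshev's inequality, $B_A(F_A)\ge1-4/(D\mu^2)=7/8$. Let $Q_A$ be $B_A$ conditioned on $F_A$. The distribution $P_A$ returns the anchor with probability $1-\pi$, and a draw from $Q_A$ otherwise.

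Giving $o$ to the testers in $F_A$ and $p_A$ to everybody else is EF on $\cX$. So $\OPT=0$ under $P_A$.

\emph{A successful classifier finds part of $A$.}
Suppose that $h$ is $(\alpha,\beta)$-EF and has loss at most $\alpha\beta$ under $P_A$. Let $p=h(x_0)$, and let $H$ be the set of ordinary outcomes $y$ with $p_y>1/(32D)$. We claim that $|H\cap A|>D/1024$.

Assume otherwise, and write $\langle\sigma,p\rangle=\sum_{y\ne o}\sigma_yp_y$. Generate $\sigma\sim B_A$ in two stages: reset the coordinates in $A\cap H$ to obtain $\sigma'$, and then reset those in $A\setminus H$. The Kullback--Leibler divergence of the law of $\sigma'$ from $U$ is at most $|A\cap H|\mu^2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Since $U$ is symmetric, $\Pr(\langle\sigma',p\rangle\ge0)\ge3/8$. The variable $\langle\sigma'-\sigma,p\rangle$ is nonnegative and has mean $\mu\sum_{y\in A\setminus H}p_y\le\mu/32$, so it exceeds $\mu/4$ with probability at most $1/8$. Thus the event $\langle\sigma,p\rangle\ge-\mu/4$ has probability at least $1/4$ under $B_A$, and at least $1/8$ under $Q_A$. The bound on the loss gives $p_o\le2\alpha\beta\le1/8$, so on this event
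\[
\sigma\cdot p\ge-\mu/4-\mu/16=-5\mu/16 .
\]
Let $t(\sigma)=1-h(\sigma)_o$ be the loss on tester $\sigma$. Its mean under $Q_A$ is at most $\alpha\beta/\pi=\beta/64\le\mu/2048$. So $t(\sigma)\le\mu/32$ except with probability at most $1/16$, and in that case
\[
\sigma\cdot h(\sigma)\le-\tfrac\mu2\bigl(1-t(\sigma)\bigr)+t(\sigma)\le-\tfrac\mu2+2t(\sigma)\le-7\mu/16 .
\]
Hence, with probability at least $1/16$ under $Q_A$, the tester envies the anchor by $\frac12\sigma\cdot(p-h(\sigma))\ge\mu/16>\beta$. Such pairs have mass at least $\pi(1-\pi)/16\ge2\alpha$. This contradiction proves the claim.

\emph{Finding part of $A$ takes many samples.}
Choose $A$ uniformly at random, run the learner on $n$ samples, and let $\mathcal E$ be the event $|H\cap A|>D/1024$. If the samples come from $P_A$, then $\Pr(\mathcal E)\ge2/3$.

Suppose instead that they come from the distribution $P_0$, defined like $P_A$ with $U$ in place of $Q_A$. Then $H$ is independent of $A$, and $|H|\le32D$. Given $H$, the variable $|H\cap A|$ is a sum of independent indicators with total mean at most $32D/N$. For $C_0$ large enough, the Chernoff bound gives
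\[
\Pr(\mathcal E)\le(2^{15}e/N)^{D/1024}\le N^{-D/2048}.
\]
To compare the two experiments, note that for every $A$,
\[
\E_{P_0}\Bigl[\Bigl(\frac{dP_A}{dP_0}\Bigr)^2\Bigr]\le1-\pi+\pi\Bigl(\frac87\Bigr)^2(1+\mu^2)^D\le\exp(2e^{32}\pi).
\]
The Cauchy--Schwarz inequality, applied jointly over $A$, the sample and the learner's randomness, now yields
\[
(2/3)^2\le\exp(2e^{32}\pi n)\,N^{-D/2048}.
\]
For $C_0$ large enough, this implies $n=\Omega(D\ln N/\pi)=\Omega(\ln(k\beta^2)/(\alpha\beta^2))$.
\end{proof}

\section{Appendix for Section~\ref{sec:exact}}\label{app:exact}

\begin{lem}\label{lem:pdim}
Fix $Z$, and suppose that $k\le r\le m$. The family $\cF_Z=\{x\mapsto\ell_x\cdot h_W(x):W\in\Delta^m\}$ has pseudo-dimension $O(mk\log m)$.
\end{lem}

\begin{proof}
Fix $(x_t,\tau_t)$ for $t\in[N]$. Let $b\in\reals^r$ have coordinates $b_j=v_W(z_j)$, and let $v=v_W(x_t)$. Then $\ell_{x_t}\cdot h_W(x_t)\le\tau_t$ if and only if the following system in $p\in\reals^k$ is feasible:
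\[
-p\le0,\quad\mathbf1\cdot p\le1,\quad-\mathbf1\cdot p\le-1,\quad u_{z_j}\cdot p\le b_j\ \ (j\in[r]),\quad\ell_{x_t}\cdot p\le\tau_t,\quad-u_{x_t}\cdot p\le-v .
\]
The system has $R=k+r+4$ rows, and its matrix $A_t$ does not depend on $W$. By Farkas' lemma, it is feasible if and only if its right-hand side has nonnegative inner product with every extreme ray of the cone $\{\lambda\ge0:\lambda^\top A_t=0\}$. An extreme ray is determined by its support, which is nonempty and has size at most $k+1$. So feasibility is equivalent to a list of at most $Q=(R+1)^{k+1}$ conditions, each of the form $0\le\phi(b)$ or $v\le\phi(b)$, where the affine functions $\phi$ do not depend on $W$. We include in this list the condition $v\le1$, which always holds.

Consider all these functions $\phi$, for all $t$, together with the differences of any two that belong to the same $t$. There are at most $NQ^2$ of them, so by Lemma~\ref{lem:signs} they realize at most $(2NQ^2+1)^r$ sign vectors. Fix one sign vector. For each $t$, it determines whether the conditions $0\le\phi(b)$ all hold. It also identifies a tightest condition of the second form, say $v\le\phi_t(b)$, which is equivalent to
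\[
u_{x_t}\cdot q_i\le\phi_t(b)\qquad\text{for all }i\in[m].
\]
Over all $t$, these are $Nm$ affine inequalities in $(W,b)\in\reals^{mk+r}$. Treating $b$ as a free variable can only increase the number of patterns. Applying Lemma~\ref{lem:signs} again, if all $2^N$ patterns occur then
\[
2^N\le(2NQ^2+1)^r\,(2Nm+1)^{mk+r}.
\]
Since $k\le r\le m$ and $\log Q=O(k\log m)$, this gives $N=O(mk\log(mN))$, and hence $N=O(mk\log m)$.
\end{proof}

\exactthm*

\begin{proof}
We consider three events, each of which has probability at least $1-\delta/3$.

\emph{Envy.}
Condition on $S$ and $W$, which are independent of $Z$. For $p\in\Delta$ let $E_p=\{x:u_x\cdot p>v_W(x)\}$. These sets are preimages of homogeneous halfspaces under the map $x\mapsto(u_x,v_W(x))$, so they have VC dimension at most $k+1$. By Lemma~\ref{lem:net}, with probability at least $1-\delta/3$, the sample $Z$ intersects every $E_p$ of mass greater than $\alpha$. If $p\in K_W$, then $Z$ misses $E_p$, and so $P(E_p)\le\alpha$. Now if $x$ envies $x'$, then
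\[
u_x\cdot h_W(x')>u_x\cdot h_W(x)\ge v_W(x),
\]
that is, $x\in E_{h_W(x')}$. As $h_W(x')\in K_W$, every $x'$ is envied by a set of mass at most $\alpha$. In particular, $h_W$ is $(\alpha,0)$-EF.

\emph{Loss on the sample.}
Condition on $S$ and $Z$. For each $j\in[r]$, sort the indices $t\in[n]$ in decreasing order of $u_{z_j}\cdot\hat h(x_t)$. The $m$ indices that define $W$ miss the first $\lceil\eps n/(2r)\rceil$ indices in this order with probability at most $(1-\eps/(2r))^m\le\delta/(3r)$. If they do not miss them, then at most $\eps n/(2r)$ indices $t$ have $u_{z_j}\cdot\hat h(x_t)>v_W(z_j)$. By a union bound over $j$, with probability at least $1-\delta/3$, we have $\hat h(x_t)\in K_W$ for all but $\eps n/2$ indices $t$.

Moreover, $u_{x_t}\cdot\hat h(x_t)\ge v_W(x_t)$ for every $t$, because $\hat h$ is EF on $S$. So whenever $\hat h(x_t)\in K_W$, the lottery $\hat h(x_t)$ is feasible for the program that defines $h_W(x_t)$. It follows that
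\[
\frac1n\sum_{t=1}^n\ell_{x_t}\cdot h_W(x_t)\le\frac1n\sum_{t=1}^n\ell_{x_t}\cdot\hat h(x_t)+\frac\eps2 .
\]

\emph{Loss on the population.}
Condition on $Z$, which is independent of $S$, and note that $m\ge\ln(3/\delta)$. By Lemmas~\ref{lem:uc} and~\ref{lem:pdim}, with probability at least $1-\delta/3$, every function in $\cF_Z$ has empirical mean within $\eps/2$ of its expectation. This applies in particular to the chosen menu, and proves the first assertion.

For the second, fix a classifier $h^*$ that is EF on $\cX$ and has $L(h^*)\le\OPT+\eps/2$. By Hoeffding's inequality, its empirical loss is at most $\OPT+\eps$ with probability at least $1-\delta$. The empirical loss of $\hat h$ is no larger.
\end{proof}

\everyprop*

\begin{proof}
Let $e(x)=\Pr_{x'\sim P}(u_x\cdot h(x')>u_x\cdot h(x)+\beta)$, and let $\hat e(x)$ be the corresponding fraction of the fresh sample. For each $x$, the event in question says that $h(x')$ lies in a halfspace of $\reals^k$. By Lemma~\ref{lem:uc}, with probability at least $1-\delta$, we have $|e(x)-\hat e(x)|\le\alpha/4$ for all $x\in\cX$.

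Let $B=\{x:\hat e(x)>\alpha/2\}$. Define $h'$ to give each $x\in B$ a favorite outcome, and to agree with $h$ elsewhere. Members of $B$ have $e(x)>\alpha/4$, while $\E[e(x)]\le\alpha^2/16$. So $P(B)\le\alpha/4$, which bounds the increase in loss. Under $h'$, members of $B$ envy nobody. Any other $x$ has envy above $\beta$ toward a set of mass at most $e(x)+P(B)\le3\alpha/4+\alpha/4$.
\end{proof}

\limitprop*

\begin{proof}
Both instances have a special outcome $o$ and $k-1$ ordinary outcomes, where $k$ is large.

(a) Let $s=\lfloor(k-1)/100\rfloor$. An anchor has utility $0$ everywhere, and has loss $1$ on $o$ and $0$ elsewhere. For each ordinary outcome $y$ there is a tester with utility $0$ for $y$, $1-1/s$ for $o$ and $1$ otherwise, and with loss $0$ on $o$ and $1$ elsewhere. Choose a uniformly random set $A$ of $s$ ordinary outcomes. Let $P$ put mass $1/2$ on the anchor and spread the rest uniformly over the testers in $A$. Giving $o$ to these testers, and the uniform lottery on $A$ to everybody else, shows that $\OPT=0$.

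Suppose that $h$ is successful. Let $p$ be the anchor's lottery, so that $p_o\le1/50$, and let $H=\{y\ne o:p_y\ge1/(2s)\}$. A tester $y\in A\setminus H$ values $p$ at $1-p_y-p_o/s>1-3/(4s)$. If the loss on this tester is at most $1/4$, then the tester's own utility is at most $1-3/(4s)$, so the tester envies the anchor. At most $8\%$ of $A$ have loss above $1/4$, and at most $4\%$ envy the anchor. Hence $|H\cap A|\ge0.88s$.

On the other hand, $|H|\le2s$ for any output. Given the sample, each outcome whose tester was not seen lies in $A$ with probability at most $1/100$. With $n\le s/10$ samples we get $\E|H\cap A|\le0.12s$. By Markov's inequality, the learner succeeds with probability less than $1/7$.

(b) Pair up the ordinary outcomes and take a binary code of relative distance $1/3$. By the Gilbert--Varshamov bound, this gives $M=2^{\Omega(k)}$ sets $A_1,\dots,A_M$ of equal size with $|A_i\cap A_j|\le\frac23|A_j|$ for $i\ne j$. For each $i$ there are two individuals. Anchor $i$ has utility $0$ everywhere, and has loss $0$ on $A_i$ and $1$ elsewhere. Tester $i$ has utility $1$ on $A_i$, $2/3$ on $o$ and $0$ elsewhere, and has loss $0$ on $o$ and $1$ elsewhere. Independently for each $i$, a fair coin selects one of the two to be \emph{frequent}, with mass $0.99/M$. The other has mass $0.01/M$.

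Consider the menu consisting of $o$ and the uniform lotteries on those $A_i$ whose anchor is frequent. Every frequent individual has a favorite item of loss $0$ on this menu. Assigning favorite items to everybody is EF, so $\OPT\le0.01$.

Now let $h$ be $(0,1/12)$-EF, and let $\lambda_i$ and $\lambda_i'$ be its losses on anchor $i$ and tester $i$. Both have positive mass, so $(1-\lambda_i)-(2/3+\lambda_i'/3)\le1/12$. Hence $\max\{\lambda_i,\lambda_i'\}\ge1/8$. If $n\le M/2$, then for at least $M/2$ indices neither individual is sampled, and the coins of these indices are independent of the output. With probability at least $1/2$, for at least half of these indices the frequent individual has loss at least $1/8$. In that case $L(h)\ge0.99/32>\OPT+0.01$. So the learner succeeds with probability at most $1/2$.
\end{proof}

\section{Appendix for Section~\ref{sec:unknown}}\label{app:unknown}

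Throughout this section, $\hat L$ denotes the loss with respect to $\hat\ell$.

\plugcor*

\begin{proof}
Call $x$ \emph{good} if $\norm{\hat u_x-u_x}_\infty\le\beta/8$. For good $x$, envy measured with $u_x$ and envy measured with $\hat u_x$ differ by at most $\beta/4$. Together with Theorem~\ref{thm:main}, this proves the claim about envy.

Let $h^*$ be any classifier that is EF on $\cX$ for the true utilities. Let $R$ be a finite subset of the range of $h^*$ that comes within $\ell_1$-distance $\beta/4$ of every point of that range. Define $h'(x)=h^*(x)$ for good $x$, and otherwise let $h'(x)$ maximize $\hat u_x\cdot p$ over $p\in R$. The range of $h'$ is contained in that of $h^*$. So with respect to $\hat u$, no individual, good or not, has envy above $\beta/4$ under $h'$. Theorem~\ref{thm:main} therefore gives $\hat L(h)\le\hat L(h')+\eps$, and
\[
L(h)\le\hat L(h)+\gamma\le\hat L(h')+\eps+\gamma\le L(h')+\eps+2\gamma\le L(h^*)+\eps+3\gamma .
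\]
Take the infimum over $h^*$.
\end{proof}

\vcprop*

\begin{proof}
Let $\cY=\{0,1,o\}$. An anchor of mass $1/2$ has utility $0$ everywhere, and has loss $0$ on $o$ and $1$ elsewhere. Each of the other $D$ individuals has mass $1/(2D)$, and has loss $1$ on $o$ and $0$ elsewhere. Each such $x$ has an independent uniform bit $f(x)$, and has utility $1$ for $f(x)$ and for $o$, and $0$ for $1-f(x)$. Giving $o$ to the anchor and $f(x)$ to $x$ shows that $\OPT=0$.

Under a successful $h$, the anchor receives $o$ with probability at least $0.98$. Of the other individuals, at most $4\%$ envy the anchor by more than $1/10$, and at most $8\%$ receive $o$ with probability above $1/4$. Each remaining $x$ receives $1-f(x)$ with probability at most $0.12$, and hence receives $f(x)$ with probability above $1/2$. So the most likely outcome under $h$ equals $f$ on at least $0.88D$ individuals. With at most $D/10$ samples, any rule predicts at most $0.55D$ of the bits correctly in expectation. By Markov's inequality, the probability of success is at most $0.55/0.88<2/3$.
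\end{proof}

\agncor*

\begin{proof}
We maintain an estimate $\hat\ell:\cX\to[0,1]^k$, initially zero. For a classifier $f$, let $G(f)=L(f)-\hat L(f)$. In each round, obtain $h$ from Theorem~\ref{thm:main} with the loss $\hat\ell$, which needs only unlabeled examples. Obtain $g$ from the agnostic learner with the cost vectors $\lambda-\hat\ell_x$. By linearity, $G(g)\le G(h^*)+\eps$ for all $h^*$ in the convex hull of $\cH$. Then estimate $G(h)$ and $G(g)$ to within $\eps$ from fresh labeled examples.

If both estimates have absolute value at most $2\eps$, output $h$. It is $(\alpha,\beta)$-fair, and for every $h^*$ as in the statement,
\[
L(h)\le\hat L(h)+3\eps\le\hat L(h^*)+4\eps=L(h^*)-G(h^*)+4\eps\le L(h^*)-G(g)+5\eps\le L(h^*)+8\eps .
\]
Otherwise we know some $f\in\{h,g\}$ and a sign $s$ with $sG(f)\ge\eps$. Replace $\hat\ell_x$ by $\hat\ell_x+s\eps f(x)$, clipped to $[0,1]^k$. Since $\norm{f(x)}_2\le1$, the potential $\E\norm{\ell_x-\hat\ell_x}_2^2$ decreases by at least $2\eps sG(f)-\eps^2\ge\eps^2$. It is initially at most $k$, so there are at most $k/\eps^2+1$ rounds. A union bound gives confidence $1-\delta$ if each subroutine is run with failure probability $O(\delta\eps^2/k)$.

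Finally, each classifier produced by Theorem~\ref{thm:main} can be evaluated at $x$ from its stored lotteries and the loss estimate at $x$ alone. So $\hat\ell_x$ and $h(x)$ can be computed by one pass through the rounds.
\end{proof}

\end{document}
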